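# URN MODELS AND STOCHASTIC APPROXIMATION WITH A BROWNIAN REGRESSION FUNCTION: POWER STEP-SIZES MISS EVERY LOCAL MINIMUM

Claude

*Autonomous unpublished manuscript*

**Key Words:** generalized urn scheme, stochastic approximation, attainable roots, random environment, local minima.

**ABSTRACT**

We study the one-dimensional Robbins–Monro procedure whose regression function is a fixed typical Brownian path. The noise is conditionally sub-Gaussian, with a variance that is a positive, locally Hölder function of the state. The step-sizes are $\gamma_n=a\exp(-\rho\ln^b n)$, where $0<b\le1$, and $\rho\le1$ if $b=1$. For almost every regression function, bounded trajectories converge with probability 1 to a root, at the rate $\gamma_n^{2/3+o(1)}$.

The nature of the limit changes exactly at the power step-sizes $b=1$. For $b<1$ the limit is almost surely a local minimum of the primitive of the regression function, and its law is purely atomic. For $b=1$ no root is attained with positive probability, and the limit is almost surely not a local minimum. In particular, a generalized urn scheme with a Brownian urn function taking values in $(0,1)$ converges at the rate $n^{-2/3+o(1)}$ to a limit with a singular continuous law.

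## 1 MOTIVATION AND FORMULATION OF THE PROBLEM

Let two technologies compete for a growing market. A newcomer buys the first with probability $f(x)$, where $x$ is its current share. In the model of Kaniovski and Pflug [11], $f$ is determined by the difference of the prices, and each producer changes its pricing rule at one threshold. Suppose instead that prices receive small independent corrections at very many thresholds. It is then natural to take for $f$ a smooth trend plus a Brownian path, drawn once and kept fixed. At which shares can such a market settle, and how fast?

The share is the proportion of black balls in the urn of Hill, Lane and Sudderth [8]. If there are $n_0$ balls at the start,

$$X_{n+1}=X_n+\frac{\xi_n-X_n}{n_0+n},\tag{1.1}$$

where, given the past, $\xi_n$ is 1 with probability $f(X_n)$ and 0 otherwise. With $g(x)=x-f(x)$ this is a Robbins–Monro procedure [17]:

$$X_{n+1}=X_n-\gamma_n\,[g(X_n)+z_{n+1}].\tag{1.2}$$

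It is also stochastic gradient descent for the potential $V(x)=\int_0^xg$. A root $\theta$ of $g$ is *attainable* if $P\{X_n\to\theta\}>0$.

For smooth $g$ with simple roots the picture is classical. Under the usual conditions the minima of $V$ are attainable and the maxima are not [1, 8, 15]; touchpoints are treated in [16]. Kaniovski and Pflug considered finitely many stable roots near which $|g(x)|$ behaves like $|x-\theta|^\alpha$, $1/2<\alpha<1$, and found the rate $n^{-1/(1+\alpha)}$. They describe the process as selecting a stable root at random and then approaching it by a local mechanism.

Generic convergence to local minima has since been proved for definable potentials that are weakly convex [3] or subdifferentially regular [4]. Without regularity it can fail. The papers [12, 13] construct counterexamples in the plane, with a discontinuous gradient and bounded noise, and [13] shows that Gaussian noise avoids the spurious limits of these examples.

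None of this applies to a Brownian $g$. The potential is continuously differentiable, but the roots form a Cantor set and none of them is a point of increase or decrease of $g$ [5]. The stable states are the local minima of $V$. They are strict and countable in number, and each is surrounded by other wells at every scale.

We consider the step-sizes

$$\gamma_n=\gamma(n)(1+O(1/n)),\qquad \gamma(t)=a\exp(-\rho\ln^bt),\tag{1.3}$$

where $a,\rho>0$, $0<b\le1$, and $\rho\le1$ if $b=1$. The noise is sub-Gaussian with a positive, locally Hölder variance, so both Gaussian and urn noise are allowed. For almost every Brownian $g$ we prove the following about bounded trajectories.

- They converge to a root at the rate $\gamma_n^{2/3+o(1)}$ (Theorem 2.1).
- If $b=1$, no root is attainable, and the limit is almost surely not a local minimum of $V$ (Theorem 2.2).
- If $b<1$, the limit is almost surely a local minimum of $V$ (Theorem 2.3).

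Thus every square-summable sequence in the family (1.3) misses all the local minima.

Here is the heuristic reason. The step-size acts as a temperature, and a barrier of height $h$ becomes impassable when $h\asymp\gamma_n\ln n$. The process then chooses a side according to Gibbs weights. The choice is really random only if the two sides have depths within $O(\gamma_n)$ of each other. At the scale $h=e^{-k}$ such a tie has probability of order $1/\ln n\asymp k^{-1/b}$. The series of these probabilities diverges exactly when $b=1$, and then the selection never ends.

Several ideas come from elsewhere. The freezing of two-level systems under slow cooling was discussed by Huse and Fisher [10]. Critical depths and Dirichlet forms are standard in simulated annealing [7, 9], and norms with a varying exponent go back to Gross [6]. The notion of an $h$-minimum is from [14]. Minimizers of integrated Brownian motion under linear tilts were studied by Sinai [18] and Bertoin [2]. The summation over gaps in Lemma 2.7 is modeled on the Marcinkiewicz integral [19].

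## 2 LIMIT THEOREMS FOR THE ROBBINS–MONRO PROCEDURE WITH A BROWNIAN REGRESSION FUNCTION

Let $B$ be a two-sided Brownian motion with any fixed positive variance parameter. Let $\mathbf W$ be the $\sigma$-finite law of $g=B-\lambda$, where $\lambda$ is distributed according to Lebesgue measure. "Almost every $g$" refers to $\mathbf W$, which is invariant under translations and reflections. Positive constants $c,C$ may change from line to line.

A *rise* of size $h$ is a pair $x<y$ with $V(y)-V(x)\ge h$. A *fall* is defined in the same way with $V(x)-V(y)\ge h$. The *well* $W_h(x)$ is the component of $\{V<V(x)+h\}$ containing $x$. We call $x$ an *$h$-minimum* if $V\ge V(x)$ on $W_h(x)$. The *bulge* of $[x,y]$ is $V(\frac{x+y}2)-\frac12(V(x)+V(y))$.

**Lemma 2.1.** For almost every $g$ and all $R,A$ there is $C$ such that the following holds in $[-R,R]$, for all small $u$ and all large $K$.

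(a) On an interval of length $u$, $g$ oscillates by at most $C(u\ln(1/u))^{1/2}$.

(b) On an interval of length $Cu\ln(1/u)$, every function $V(x)-\lambda x$ oscillates by at least $u^{3/2}$.

(c) If an interval has no rise of size $u^{3/2}$, or has no fall of that size, then its points with $|g|\le u^{1/2}$ can be covered by $C\ln(1/u)$ intervals of length $u$.

(d) Distinct local minima of $V$ have distinct values, and there are countably many of them.

(e) Let $N_j(y)$ be the largest number of $2^{-j}$-minima in an interval $[y,x]$ without falls of size $A2^{-j}$, plus the largest number in an interval $[x,y]$ without rises of that size. Then $\sum_{j=0}^KN_j(y)\le CK$ for all $y$.

**Proof.** The probability bounds below are uniform in the value of $g$ at the starting point. We may therefore apply the Borel–Cantelli lemma on each set $\{\sup_{[-R,R]}|g|\le R'\}$. It suffices to consider dyadic $u$.

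Part (a) is Lévy's modulus of continuity. For (b), the bulges of disjoint intervals of length $u$ do not depend on $\lambda$ and are independent centered Gaussian variables of order $u^{3/2}$. Among $C\ln(1/u)$ consecutive ones, some bulge exceeds $u^{3/2}$, except with probability $u^3$. Sum over starting points in $u\mathbf Z$.

For (c), start from a point of $u\mathbf Z$, wait until $|g|\le u^{1/2}$, observe the next interval of length $u$, and repeat. Each trial gives a rise of size $u^{3/2}$ with conditional probability at least $c$, and the same is true for falls. Conclude as in (b).

For (d), consider the difference of the minima of $V$ over two disjoint closed rational intervals. It is a nonconstant affine function of the Gaussian coordinate of $g$ along a smooth positive bump placed between them. Hence it is almost everywhere nonzero. Each local minimum is then the unique minimizer on some rational interval.

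For (e), by reflection it suffices to treat intervals $[y,x]$. By (d), between two $h$-minima there is a rise of size $h$ followed by a fall of size $h$. Fix $y$, and let $x_j$ be the first point at which a fall of size $A2^{-j}$ to the right of $y$ is completed. If $2^d>A$, then $[y,x_{j+d}]$ contains at most one $2^{-j}$-minimum.

Put $h=2^{-j}$ and run the following cycles from $x_{j+d}$. Wait until $V$ is $h$ below its running maximum, and then until it is $h$ above its subsequent running minimum. The second half of a cycle starts with $g\le0$. By scaling, it contains a fall of size $Ah$ with conditional probability at least $c$. So, given the path up to $x_{j+d}$, the number of $h$-minima in $[y,x_j]$ is dominated by 3 plus a geometric variable.

Summing separately over the residue classes of $j$ modulo $d$, we see that the total exceeds $CK$ with probability at most $8^{-K}$. Now sum over $y\in4^{-K}\mathbf Z$. Rounding a general $y$ upwards to this grid loses at most one minimum for each $j$. The lemma is proved.

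From now on $g$ is fixed, and $X_n,z_n$ in (1.2) are adapted to a filtration $\mathcal F_n$. Put $\Omega_0=\{\sup_n|X_n|<\infty\}$.

**Theorem 2.1.** For almost every $g$ the following is true. Assume that

1. the step-sizes satisfy (1.3);
2. $E(e^{uz_{n+1}}|\mathcal F_n)\le e^{K_0u^2}$ for some constant $K_0$ and all real $u$;
3. $E(z_{n+1}^2|\mathcal F_n)=\sigma^2(X_n)$, where $\sigma$ is positive and locally Hölder continuous.

Then, almost surely on $\Omega_0$, $X_n$ converges to a root $X_\infty$ of $g$, and

$$\sup_{m\ge n}|X_m-X_\infty|=\gamma_n^{2/3+o(1)}.\tag{2.1}$$

Condition 2 implies that the noise is centered. The noise need not have a density, the process need not be Markov, and $\sigma$ may depend on $g$. The proof rests on four lemmas, which also serve for the other two theorems.

We fix $R$ and consider trajectories that stay in $[-R,R]$. For a large time $n$, which may be the value of a stopping time, write

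$$L=\ln n,\quad \gamma=\gamma(n),\quad r=\gamma^{2/3},\quad \omega=(\ln L)^2,$$

$$\beta_t=\frac2{\sigma^2\gamma(t)},\qquad \Lambda_t=\ln\big(t\gamma(t)^{2/3}\big),\qquad H_t=\Lambda_t/\beta_t.\tag{2.2}$$

Here $\sigma$ is evaluated at the point under consideration. We have $n\gamma\ge c$ and $\Lambda_n\asymp L$, and $H_t$ decreases for large $t$. It will be the critical height of a barrier. Define $n^*$ by $\gamma(n^*)=\gamma/L^2$; then $n^*\le n^2$.

A quantity is *negligible* if it is $O(L^{-p})$ for every $p$. Examples are $\gamma^c$ and $L^{O(1)}e^{-c\omega}$. If we discard $L^{O(1)}$ events of negligible probability in each dyadic block of time, then almost surely only finitely many of them occur.

By condition 2, $|z_{m+1}|\le\ln m$ for all $m\ge n$, except with probability $O(n^{-10})$. We say that $X_m$ *visits* $x$ if $|X_m-x|\le\gamma_m\ln^2m$. Eventually the process visits every point that it passes.

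An open interval $I$ is *flat* if $|I|\le rL^6$ and $|g|\le r^{1/2}L^6$ on it. By Lemma 2.1(a),(b), an interval on which $V$ oscillates by $O(\gamma L)$ has length at most $rL^2$, and it is flat if it contains a root.

Given a flat $I$ and $x_0\in I$, put $\ell=rL^{-9}$. Let $G$ consist of the points of $x_0+\ell\mathbf Z$ in $I$ and of the nearest such point outside $I$ on each side. These two are the *ends* of $G$, and $|G|=L^{O(1)}$. For $n\le t\le2n^*$ and $\sigma=\sigma(x_0)$ put

$$D_t=\tfrac12\sigma^2\gamma(t)^2,\qquad \mathcal L_tu=D_t(u''-\beta_tgu').$$

Let $\chi_{t,x}$ be the continuous function that equals 1 at $x$, vanishes outside $(x-\ell,x+\ell)$, and solves $\mathcal L_t\chi=0$ on both halves of this interval. For neighbors $x,y$ define

$$c_t(x,y)=D_t\Big/\Big|\int_x^ye^{\beta_tV}\Big|,\qquad \pi_t(x)=\int\chi_{t,x}e^{-\beta_tV},\qquad q_t(x,y)=\frac{c_t(x,y)}{\pi_t(x)}.\tag{2.3}$$

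For frozen $t$, the rates $q_t(x,x\pm\ell)$ reproduce the exit probabilities and the mean exit time from $(x-\ell,x+\ell)$ of the diffusion generated by $\mathcal L_t$. Since $\beta_t\ell|g|=O(1/L)$,

$$\pi_t(x)=\ell e^{-\beta_tV(x)+\phi_t(x)},\qquad |\phi_t|+\Big|\frac{\partial\phi_t}{\partial\ln\beta_t}\Big|=O(1/L),\qquad q_t\asymp\frac{D_t}{\ell^2}=L^{O(1)}\frac{e^{\Lambda_t}}t.\tag{2.4}$$

Let $Z$ be the continuous-time chain on $G$ with rates $q_t$. A *perturbed chain* is a nearest-neighbor process $Y$ on $G$, not necessarily Markov, whose jump intensities lie between $e^{-\eta}q_t$ and $e^{\eta}q_t$, where $\eta=\gamma^c$. The usual monotone coupling gives $Z^-\le Y\le Z^+$. Here $Z^\pm$ has the rates to the right multiplied by $e^{\pm\eta}$ and those to the left by $e^{\mp\eta}$.

**Lemma 2.2.** Let $X_n$ visit $x_0$. Given $\mathcal F_n$, and using independent auxiliary randomness, one can construct a perturbed chain with $Y_n=x_0$ and the following property. Except with probability $O(n^{-5})$, until time $2n^*$ or until $Y$ reaches an end of $G$:

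- its successive states $y_j$ are visited by $X$ at stopping times $\tau_j$;
- $|X_m-y_j|<\ell$ for $\tau_j\le m<\tau_{j+1}$;
- $\tau_j=t(1+O(\gamma^c))$ while $Y_t$ is in its $j$-th state.

**Proof.** Let $\tau_0=n$, let $\tau_{j+1}$ be the first time after $\tau_j$ with $|X_m-y_j|\ge\ell$, and put $y_{j+1}=y_j\pm\ell$ accordingly. Freeze $\mathcal L$ and $D$ at time $\tau_j$. Let $u$ solve either $\mathcal Lu=0$ with values 0 and 1 at $y_j\mp\ell$, or $\mathcal Lu=-D/\ell^2$ with zero values there.

In both cases $u'=O(\ell^{-1})$ and $u''=O(\ell^{-2})$. By the equation and Lemma 2.1(a), $u''$ varies by $O(\gamma^c\ell^{-2})$ over one step of the process. The function $\sigma$ varies by $O(\gamma^c)$ on $I$. Since $\ell^2/D=O(n\gamma^{1/3})$, the step-size varies by a factor $1+O(\gamma^c)$ during $\gamma^{-c}\ell^2/D$ steps, if $c$ is small. During these steps Taylor's formula gives

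$$E\big(u(X_{m+1})-u(X_m)\,|\,\mathcal F_m\big)=\mathcal Lu(X_m)+O(\gamma^cD/\ell^2).$$

(Extend $u$ boundedly away from the cell; then values $|z_{m+1}|>\ln m$ contribute only to the error.)

The second choice of $u$ shows that $\tau_{j+1}-\tau_j$ has an exponential tail on the scale $\ell^2/D$. We discard the event that it exceeds $\gamma^{-c}\ell^2/D$. By optional stopping, the exit probabilities and the mean duration equal those of the diffusion up to factors $1+O(\gamma^c)$.

Let $Y$ leave $y_j$ according to an independent clock of rate $q_t(y_j,y_j-\ell)+q_t(y_j,y_j+\ell)$, and then move to $y_{j+1}$. Denote its jump times by $t_j$ and put $e_j=\tau_j-t_j$. The conditional mean of $e_{j+1}-e_j$ is

$$O(\ell^2/D)\big(\gamma^c+|e_j|\,|\gamma'(t_j)|/\gamma(t_j)\big).$$

Truncate the holding times of $Y$ in the same way. By Azuma's inequality the martingale parts of $\tau_j$ and $t_j$ are $O(\gamma^ct_j)$, except with probability $n^{O(1)}\exp(-\gamma^{-c})=O(n^{-5})$. Gronwall's inequality then gives

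$$|e_j|\le C\gamma^ct_j(\gamma/\gamma(t_j))^C=\gamma^cL^{O(1)}t_j .$$

So the intensities of $Y$ are as required. If a discarded event occurs, let $Y$ continue as $Z$. The lemma is proved.

**Lemma 2.3.** Let $n\le s\le t\le2n^*$, and let $Y$ be a perturbed chain with $Y_n=x_0$.

(a) Let $p_t$ solve the forward equation of $Z$ or $Z^\pm$. If $0\le p_s\le\pi_s$, then

$$p_t\le(1+o(1))\,|G|^{1-\beta_s/\beta_t}\,\pi_s.\tag{2.5}$$

In particular, for each of these chains,

$$P\{Z_t=y\,|\,Z_s=x\}\le2|G|e^{-\beta_s(V(y)-V(x))}.\tag{2.6}$$

If $p_s=\pi_s$, then

$$p_t\ge(1-o(1))\,\pi_se^{-(\beta_t-\beta_s)(V-\min_GV)}.\tag{2.7}$$

(b) $Y$ reaches $\{V\ge V(x_0)+h\}$ before time $2n^*$ with probability at most $L^{O(1)}e^{\Lambda_n-\beta_nh}$.

(c) If $I$ contains no $(H_n-\omega/\beta_n)$-minimum, then $Y$ reaches an end of $G$ before time $n(1+e^{-\omega/2})$, except with negligible probability.

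(d) If $V(x_0)\le\min_GV+C\omega\gamma$, $\gamma(t)\ge\gamma/C$ and $Z_n=x_0$, then the total variation distance between $Y_t$ and $Z_t$ is negligible.

**Proof.** Normalize $\min_GV=0$.

(a) The chains $Z^\pm$ are reversible for $\pi_t(x)e^{\pm2\eta(x-x_0)/\ell}$, which is again of the form (2.4). So it suffices to treat $Z$. Drop the factor $\ell$ from $\pi_t$, put $\alpha=\beta_s/\beta_t$, and consider

$$N_t=\|p_t\pi_t^{-\alpha}\|_{1/(1-\alpha)},$$

the norm being taken for the counting measure. We have $N_s\le1$.

Approximate the rates by piecewise constant ones. While they are constant, $N_t$ does not increase, by Jensen's inequality. When $\alpha$ decreases by $\Delta$, the change of norm costs at most $|G|^\Delta$. Moreover $\pi_t^{-\alpha}=e^{\beta_sV-\alpha\phi_t}$, so by (2.4) all changes of this weight together cost $1+o(1)$. Hence $N_t\le(1+o(1))|G|^{1-\alpha}$, which gives (2.5). Inequality (2.7) is the minimum principle for $p_t/\pi_t$, since $\partial_t\ln\pi_t\le\partial_t\phi_t$.

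(b) Let $y$ be the first point to the right of $x_0$ with $V(y)\ge V(x_0)+h$; the left side is symmetric. If $Y$ reaches $y$, so does $Z^+$. Given $Z^+_s=x$, we bound the expected number of jumps into $y$ by (2.4) and (2.6). Thus $y$ is hit during $[s,2s]$ with probability at most

$$\min\big\{1,\;L^{O(1)}e^{\Lambda_s-\beta_s(V(y)-V(x))}\big\}\le L^{O(1)}e^{\beta_n(H_s-V(y)+V(x))}.$$

The inequality follows by raising to the power $\beta_n/\beta_s\le1$. Average over $x$ using (2.6) from time $n$, and use $H_s\le H_n$. Then sum over the $O(L)$ values $s=2^in$.

(c) Put $h=H_n-\omega/\beta_n$. In $I$ no fall of size $h$ is followed by a rise of size $h$. Let $z$ be the grid point nearest to the place where the first such fall is completed, or the right end if there is none. Falls to the left of $z$ and rises to the right of $z$ have size at most $h+o(\gamma)$.

During the stated time the intensities are within factors $e^{\pm\eta'}$ of $q_n$, with $\eta'$ negligible. Put $u(z)=0$ and

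$$u(x+\ell)-u(x)=\frac1{c_n(x,x+\ell)}\sum_{z\le y\le x}\pi_n(y)e^{2\eta'(x-y)/\ell},\qquad x\ge z,$$

and define $u$ symmetrically to the left of $z$. Away from the ends, $u(Y)$ has drift at least $e^{-\eta'}$. Also $0\le u\le L^{O(1)}ne^{\beta_nh-\Lambda_n}=L^{O(1)}ne^{-\omega}$. Optional stopping and Markov's inequality give (c).

(d) Divide $[n,t]$ into $L^{O(1)}$ windows $[s,s+w]$ on which $|\partial_t\ln\pi_t|$ and $|\partial_t\ln c_t|$ are at most $1/w$. Consider one window and multiply $\pi,c$ by a constant so that $\pi_s(G)=1$.

First start $Z$ from $\pi_s$. Let $p$ be its law, and put $F=p/\pi$ and $\mathcal E=\sum c_t(\nabla F)^2$, the sum being over edges. The maximum principle gives $F\le e$. Summation by parts gives

$$\dot{\mathcal E}\le-2\sum\dot p\dot F+\frac{\mathcal E}w\le-\sum\frac{\dot p^2}\pi+\frac C{w^2}+\frac{\mathcal E}w .$$

Since $\mathcal E$ starts at zero, $\int\sum\dot p^2/\pi\,dt\le C/w$. By the Cauchy–Schwarz inequality, $\int\|\dot p\|_1dt\le C$.

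Number the points of $G$ by $i=0,1,\dots$, and let $J_i$ be the net flux of $p$ from $i$ to $i+1$. Then $|J_i|\le\|\dot p\|_1$. Under the rates of $Z^+$, the measure $p_ie^{2\eta i}$ has flux $e^{\eta(2i+1)}J_i$. It therefore solves the forward equation of $Z^+$ up to an error of $\ell^1$-norm at most $C\eta|G|\,\|\dot p\|_1$. By Duhamel's formula, the law of $Z^+$ started from $\pi_s$ stays within $C\eta|G|$ of $p$. The same holds for $Z^-$. By the monotone coupling, every perturbed chain started from $\pi_s$ has a law within $C\eta|G|^2$ of $p$.

Apply this to the process that follows $Y$, given its past, when it starts at $x$, and follows $Z$ otherwise. We find that from a common point $x$ the processes $Y$ and $Z$ can be coupled to agree at time $s+w$, except with probability $C\eta|G|^2/\pi_s(x)$. By (2.6) and the hypotheses, $\pi_s(Z_s)\ge e^{-C\omega}$ except with negligible probability. Since $\eta e^{C\omega}$ is negligible, coupling window by window proves (d). The lemma is proved.

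**Lemma 2.4.** There is a constant $A$ such that, almost surely, for all large $n$,

$$V(X_m)\le V(X_n)+A\gamma L\qquad\text{for all }m\ge n.\tag{2.8}$$

**Proof.** Consider the event that $V(X_m)$ reaches $V(X_n)+A\gamma L$ by time $n^*$ without first going below $V(X_n)$. Until it does so, the process stays within $rL^2$ of $X_n$.

If $|g(X_n)|\le r^{1/2}L^2$, the $2rL^2$-neighborhood of $X_n$ is flat. Lemmas 2.2 and 2.3(b) then bound the probability by $O(n^{-2})$ for large $A$. Otherwise $g/g(X_n)$ lies between $1/2$ and 2 in this neighborhood. By condition 2, $\exp\{c\,g(X_n)(X_m-X_n)/\gamma\}$ is a supermartingale there, and the probability is at most $e^{-cAL}$.

So only finitely many of these events occur. Applying this at the time when $V(X_\cdot)$ is smallest in $[n,m]$, we get (2.8) for $m\le n^*$. Iterating along $n^*,n^{**},\dots$ at most doubles $A$. The lemma is proved.

Consequently, an interval crossed from left to right after time $n$ has no rise of size $C\gamma L$, and one crossed from right to left has no such fall. An interval of length $rL^2$ cannot be crossed in both directions after time $n$. In particular, $X_n$ converges.

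Put $\vartheta=L^{-1/4}$ if $b=1$ and $\vartheta=\omega^2L^{-b}$ if $b<1$. Starting from a large $m_0$, let $m_{i+1}$ be the first time $m\ge m_i(1+\vartheta)$ at which $X_m$ visits an $(H_m-2\omega/\beta_m)$-minimum. Denote this minimum by $x_{i+1}$. We call $m=m_i$ a *capture* if $x_i$ is an $(H_m+\omega/\beta_m)$-minimum. The well of that height around $x_i$ is its *cage*.

**Lemma 2.5.** Almost surely the following holds.

(a) After every sufficiently late capture the process and its limit stay in the cage.

(b) Put $J=\lceil L^{4/5}\rceil$ if $b=1$ and $J=1$ if $b<1$. For large $n$, some point occurs three times among the $x_i$ with $m_i\ge n$ and $\gamma(m_i)\ge2^{-J}\gamma$. Its second and third occurrences are captures.

**Proof.** (a) Let $n$ be a capture at $x$. By Lemmas 2.2 and 2.3(b), $V(X_m)$ stays below $V(x)+H_n+\omega/(2\beta_n)$ up to time $n^*$, except with negligible probability. By (2.8) it gains only $o(\gamma)$ afterwards. There are $O(L)$ captures in a dyadic block, so (a) follows.

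(b) We first show that most of the time is spent where $g$ is small. Let $n$ be a power of 2, and put $\varepsilon=r^{1/2}L^2$. Let $\bar g(x)$ be the average of $g$ over $[x,x+r]$, and let $\Psi'=\bar g/(\bar g^2+\varepsilon^2)$. By Lemma 2.1(a),

$$|\Psi'|\le\frac C{|g|+\varepsilon},\qquad \gamma L^2|\Psi''|=o(1),\qquad g\Psi'\ge\tfrac13\mathbf 1_{\{|g|>\varepsilon\}}-o(1).$$

Expand the increments of $\Psi(X_m)$ over $[n,2n]$. The martingale term exceeds $n\gamma/L$ in absolute value with probability at most $2\exp(-cn\varepsilon^2/L^2)$, which is negligible. Hence

$$c\gamma\,\#\{m\in[n,2n):|g(X_m)|>\varepsilon\}\le|\Psi(X_{2n})-\Psi(X_n)|+o(n\gamma).$$

The interval $S$ spanned by the process during $[n,2n]$ is crossed in some direction, and $|S|\to0$. Lemma 2.1(c) applies to $S$ for all small $u\ge\varepsilon^2$. Therefore $\int_S|\Psi'|$ is at most

$$C|S|+C\sum_u u^{-1/2}\min\{|S|,\,u\ln(1/u)\},$$

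where the sum is over small dyadic $u$. This tends to zero. Since $n\gamma\ge c$, we have $|g(X_m)|\le\varepsilon$ for all but $o(n)$ times $m\in[n,2n]$.

Divide $[n,2n]$ into pieces of length $nL^{-3}$, and take the first such time $m$ in each piece that has one. Remove all $(H_m-\omega/\beta_m)$-minima from the $rL^5$-neighborhood of $X_m$. Apply Lemmas 2.2 and 2.3(c) to the component containing $X_m$. Within $nL^{-3}$ steps the process either visits such a minimum or moves by $rL^5$.

In the second case it never returns within $rL^4=\varepsilon^2$ of $X_m$. By Lemma 2.1(c), this happens for only $O(L)$ pieces. So all but a fraction $o(1)$ of the pieces lead to a visit of the kind used to define the $m_i$. It follows that every interval $[n,2n]$ with $n$ large contains at least $c/\vartheta$ of the times $m_i$.

Now define $n_j$ by $\gamma(n_j)=2^{-j}\gamma$, and suppose that no point occurs three times in $[n_0,n_J]$. Then each period $[n_j,n_{j+1}]$ supplies at least $cL^{1-b}/\vartheta$ distinct $h_j$-minima, where $h_j=2^{-j}h_0\asymp\gamma(n_j)L$ is a power of 2. The interval between any of them and $X_\infty$ is crossed towards $X_\infty$ after time $n_j$. Lemma 2.1(e) with $y=X_\infty$ gives

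$$JL^{1-b}/\vartheta\le C\ln(1/h_J)\le CL^b .$$

This is false for large $n$ in both cases.

Finally, $d\ln H_t/d\ln t\sim-\rho b\ln^{b-1}t$. When time is multiplied by $1+\vartheta$, $H$ therefore decreases by at least $c\vartheta L^b/\beta$, which is much larger than $\omega/\beta$. So every repeated occurrence is a capture. The lemma is proved.

**Proof of Theorem 2.1.** The limit is a root because the roots $x_i$ converge to it. By Lemma 2.5, each large $n$ is preceded by a capture at a time $m$ with $\gamma(m)=\gamma(n)^{1+o(1)}$. Its cage has length at most $\gamma(m)^{2/3}\ln^2m$, which gives the upper bound in (2.1). For the lower bound, $[n,2n]$ contains some $m_i$, and by Lemma 2.2 the process afterwards moves by at least $\ell/2=\gamma^{2/3+o(1)}$. The theorem is proved.

We turn to the limit itself.

**Theorem 2.2.** Let $b=1$ and $0<\rho\le1$. For almost every $g$, every procedure satisfying conditions 1–3 has

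$$P\{X_n\to\theta\}=0\qquad\text{for every }\theta\in\mathbf R .$$

In particular, almost surely on $\Omega_0$, the limit is not a local minimum of $V$.

The exceptional set of functions depends on $\rho$, but not on $a$, the noise or the starting point.

The proof uses a property of $V$ alone. For small $h$ put $k=\ln(1/h)$ and $\hat\beta(h)=\kappa k/h$, where $\kappa=1/\rho-2/3$. Call $\theta$ *dominant* for $V$ if, for all small $h$,

$$\inf_{W_h(\theta)}V\ge V(\theta)-hk^{-1/2},\tag{2.9}$$

$$\int_{W_{h(1-k^{-1/3})}(\theta)}e^{-\hat\beta(h)V}\ \ge\ \frac34\int_{W_{h(1+k^{-1/3})}(\theta)}e^{-\hat\beta(h)V}.\tag{2.10}$$

The second condition says that no barrier, at the moment when it becomes impassable, separates much Gibbs mass from $\theta$.

**Lemma 2.6.** If $b=1$, every attainable root is dominant.

**Proof.** Let $\Gamma$ be the event that $X_n\to\theta$ and that (2.8) and $|z_{n+1}|\le\ln n$ hold from a fixed time on. Choose this time so that $P(\Gamma)>0$. Consider the second of three occurrences in Lemma 2.5(b). On $\Gamma$, the point $\theta$ lies in the cage of the third. By Lévy's zero-one law we may therefore condition on the past up to an arbitrarily large time $t_0$ so that

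- $P(\Gamma)\ge0.99$;
- $t_0$ is a capture at a point $x^*$;
- $\theta\in W_h(x^*)$ with $h=(1-cL^{-1/4})H_{t_0}$.

Put $t_{i+1}=t_i(1+\ln^{-1/3}t_i)$ and $h_i=\frac12(H_{t_i}+H_{t_{i+1}})$, with $\sigma=\sigma(\theta)$. At step $i$, the quantities $\gamma,L,\omega$ refer to time $t_i$, and $\nu_i$ denotes a negligible term. Each $o(1)$ refers to $t_0\to\infty$ and is uniform in $i$. Thus $\sum\nu_i=o(1)$ and

$$H_{t_i}-h_i=h_i-H_{t_{i+1}}\asymp\gamma L^{2/3}.$$

Let $U_{-1}$ be the cage of $x^*$. Given $U_i$, put $v_i=\min_{U_i}V$. Let $U_{i+1}$ be the component of $\{V<v_i+h_{i+1}\}$ containing $\theta$, or the empty set if there is none. Then $x^*\in U_0$ and $v_0=v_{-1}$.

Let $\varepsilon_i$ be the share of $U_i\setminus U_{i+1}$ in $U_i$ for the measure $e^{-\beta_{t_i}V}dx$. Points with $V>v_i+\omega\gamma/2$ have a negligible share. So we may replace integrals by sums of $\pi$ over the grid, or multiply $\beta$ by $1+O(L^{-1/3})$. This changes the shares below only by factors $1+o(1)$ and by negligible terms.

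The mass of $U_i$ is at least $c\ell e^{-\beta v_i}$, and that of $U_{i+1}$ is at most $rL^2e^{-\beta v_{i+1}}$. Hence $\varepsilon_i\le1/2$ implies

$$0\le v_{i+1}-v_i\le C\gamma\ln L,\tag{2.11}$$

and then $U_{i+2}\subset U_{i+1}$. We prove by induction that $\sum_i\varepsilon_i\le0.1$. In carrying out step $i$ we may assume this bound for the sum over smaller indices.

*One step.* We construct decreasing events $E_i$, with $E_0$ certain. On $E_i$, at a stopping time $n=t_i(1+O(\gamma^c))$, the process visits a point $x_0\in U_i$ with $V(x_0)\le v_i+\omega\gamma$.

Apply Lemma 2.2 with $I=U_{i-1}$. By (2.11) and Lemma 2.3(b), $Y$ reaches an end only with negligible probability. Let $t$ be $t_{i+1}$ or $t_{i+2}$. By Lemma 2.3(d) we may replace $Y_t$ by $Z_t$.

The law of $Z_t$ hardly depends on $x_0\in U_i$. To see this, fix $S\subset G$ and put $u_s(x)=P\{Z_t\in S|Z_s=x\}$ and $\mathcal E_s=\sum c_s(\nabla u_s)^2$. On a first window $[n,n+w]$ as in Lemma 2.3(d), with $w=nL^{-O(1)}$, the backward equation gives

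$$\frac d{ds}\sum\pi_su_s^2=2\mathcal E_s+O(\pi_n(G)/w),\qquad \dot{\mathcal E}_s\ge-\mathcal E_s/w .$$

Hence $\mathcal E_n\le C\pi_n(G)/w$. By the Cauchy–Schwarz inequality, the squared oscillation of $u_n$ on $U_i$ is at most

$$\mathcal E_n\sum_{\text{edges in }U_i}1/c_n\le L^{O(1)}e^{\beta_nh_i-\Lambda_n},$$

which is negligible.

Let $\pi$ be $\pi_n$ normalized by $\pi(U_i)=1$. We have shown that, up to $\nu_i$, the law of $Y_t$ is the solution $p_t$ of the forward equation started from $\pi\mathbf 1_{U_i}$. By (2.5),

$$p_t\le(1+o(1))\pi.\tag{2.12}$$

In particular $V(Y_t)\le v_i+\omega\gamma/2$, except with negligible probability. Let $E_{i+1}$ be $E_i\cap\{Y_{t_{i+1}}\in U_{i+1}\}$ with these negligible events removed. Put $F_i=E_i\cap\{Y_{t_{i+2}}\notin U_{i+1}\}$.

*Summation over steps.* Suppose that $Y_{t_{j+1}}\notin U_j$, where $j=i$ or $j=i+1$. To enter $U_j$, or to converge to $\theta$, the process would have to climb by at least $H_{t_{j+1}}+c\gamma L^{2/3}$. By Lemmas 2.2 and 2.3(b), it climbs by at most $H_{t_{j+1}}+\omega\gamma$ before time $t_{j+1}^*$, except with negligible probability. On $\Gamma$ it gains only $o(\gamma)$ afterwards, so $\Gamma$ fails.

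Up to a negligible event, $F_i$ is therefore disjoint from $\Gamma$ and from $E_{i+3}$. After removing these events, at most three of the $F_i$ occur together. Also, by (2.12), $Y_{t_{i+1}}\in U_i\setminus U_{i+1}$ has conditional probability at most $2\varepsilon_i+\nu_i$. Consequently

$$\sum_{i\le j}P(F_i)\le0.03+o(1),\qquad P(E_j)\ge0.99-2\sum_{i<j}\varepsilon_i-o(1).\tag{2.13}$$

In the other direction, (2.12) gives $P(F_0)\ge\varepsilon_0-o(1)$. For $i\ge1$, let $\bar p_t\ge p_t$ be the solution started from $\pi$ on all of $G$. Apply (2.7) on $G\setminus U_{i+1}$ and use conservation of mass:

$$p_t(U_{i+1})\le\bar p_t(U_{i+1})\le\pi(U_{i+1})+o(1)\,\pi(G\setminus U_{i+1})+\nu_i .$$

Since $\pi(G\setminus U_{i+1})\le2\varepsilon_i+3\varepsilon_{i-1}+\nu_i$, we obtain

$$P(F_i|E_i)\ge\varepsilon_i-o(1)(\varepsilon_i+\varepsilon_{i-1})-\nu_i.\tag{2.14}$$

If $\sum_{i<j}\varepsilon_i\le0.1$, then $P(E_j)\ge1/2$. So (2.13) and (2.14) give $\sum_{i\le j}\varepsilon_i\le0.06+o(1)\le0.1$, and the induction is complete.

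*Dominance.* Now $\theta\in U_i$ for all $i$, so $v_i\to V(\theta)$. Summing (2.11) gives

$$V(\theta)-v_i=O(\gamma L^{1/3}\ln L)=O(h_iL^{-2/3}\ln L).$$

Thus $U_i=W_{h_i'}(\theta)$ with $h_i'=h_i(1+O(L^{-2/3}\ln L))$, and (2.9) follows.

For a given small $h$, both wells in (2.10) lie between $U_{i+d}$ and $U_i$, where $d$ is bounded and $h=h_i(1+O(L^{-1/3}))$. By (2.2), $\beta_{t_i}=\hat\beta(h)(1+O(L^{-1/3}))$. The ratio of the two integrals is therefore at least $0.9-o(1)$. The lemma is proved.

**Lemma 2.7.** Almost every $g$ has no dominant root.

**Proof.** Fix $h_0$. Let $\Theta$ be the set of $\theta$ that satisfy (2.9) and (2.10), for all $h\le h_0$, with the tilted potential $V(x)-g(\theta)x$. By left continuity in $h$ it is enough to check rational $h$, so $\Theta$ is a Borel set. By Fubini's theorem in $\lambda$, it suffices to prove that $g(\Theta)$ has Lebesgue measure zero. We may restrict $\Theta$ to a short interval.

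*An inequality for two points.* Let $\theta_1<\theta_2$ belong to $\Theta$, and put $\lambda_i=g(\theta_i)$. Let $s$ maximize $V(x)-\lambda_1x$ on $[\theta_1,\theta_2]$, and put

$$V_i(x)=V(x)-V(s)-\lambda_i(x-s),\qquad h=-V_1(\theta_1).$$

Here $h>0$, since otherwise (2.9) would make $V_1$ constant on $[\theta_1,\theta_2]$. Let $U$ be the well of $V_1$ of height $2h$ around $\theta_1$. By (2.9), $V_1$ oscillates on $U$ by at most $3h$, so $U$ is short. We claim that

$$\lambda_2-\lambda_1>\frac h{\kappa\,|U|\ln(1/h)}.\tag{2.15}$$

Suppose not, and write $\beta=\hat\beta(h)$. On the closure of $U$ we then have

$$V_2\le V_1+1/\beta\ \text{ to the left of }s,\qquad V_1\le V_2+1/\beta\ \text{ to the right of }s.\tag{2.16}$$

By (2.9) at $\theta_1$, $V_1(\theta_2)\ge-h-O(hk^{-1/2})$. The same bound follows for $V_2(\theta_2)$. For $x\in[\theta_1,\theta_2]$,

$$V_2(x)-V_2(\theta_2)=V_1(x)-V_1(\theta_2)+(\lambda_2-\lambda_1)(\theta_2-x)\le h+O(hk^{-1/2}).\tag{2.17}$$

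So (2.9) at $\theta_2$ gives $V_2(\theta_2)\le V_2(\theta_1)+O(hk^{-1/2})$. Altogether $V_2(\theta_2)=-h+O(hk^{-1/2})$.

Let $S_i\subset S_i'$ be the two wells in (2.10) for $V_i$ and $\theta_i$. Then $V_i\le-\frac12hk^{-1/3}$ on $S_i$. Hence $S_1$ lies to the left of $s$ and $S_2$ to the right. By (2.16), $S_2$ cannot reach the boundary of $U$, and $V_1<0$ on $S_2$. Thus $S_2\subset S_1'$. By (2.16) and (2.17), $S_1\subset S_2'$.

Put $\mu_i(dx)=e^{-\beta V_i}dx$. Using (2.16) and (2.10) alternately,

$$\mu_1(S_1)\le e\,\mu_2(S_1)\le\frac e3\,\mu_2(S_2)\le\frac{e^2}3\,\mu_1(S_2)\le\frac{e^2}9\,\mu_1(S_1).$$

This is impossible, and (2.15) is proved. In particular, $g$ is strictly increasing on $\Theta$.

*Good boxes.* A *box* of level $j\ge0$ is an interval $Q=[y,y+r)$, where now $r=4^{-j}$ and $y\in r\mathbf Z$. Let $M(Q)$ be $r^{-1/2}$ times the oscillation of $g$ on $[y-3r,y+4r]$.

For nested boxes $Q_0\supset\dots\supset Q_K$, the quantity $(\sum M(Q_j)^2)^{1/2}$ is a seminorm of $B$ with mean $O(\sqrt K)$. By Hardy's inequality it is at most a constant times the Cameron–Martin norm. Gaussian concentration and a sum over the boxes of level $K$ show that, almost surely, on bounded sets,

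$$\sum_{j\le K}M(Q_j)^2\le C_0K\qquad\text{for all large $K$ and all nested sequences.}\tag{2.18}$$

The *flanks* of $Q$ are $[y-2r,y-r]$ and $[y+2r,y+3r]$. Along a nested sequence all flanks are disjoint. Cut each flank into $N$ equal parts. Let $r^{3/2}\xi(Q)$ be the largest bulge of a part of the right flank. Take the largest absolute bulge in each flank, and let $r^{3/2}\zeta(Q)$ be the smaller of the two.

Call $Q$ *good* if $M(Q)\le1/c_0$, $\xi(Q)\ge c_0$, and $\zeta(Q')\ge c_02^{j'-j}$ for each box $Q'\supset Q$ of level $j'\le j$.

For large $N$ and then small $c_0$, almost surely every point lies in good boxes for a set of levels of lower density at least $1/2$. Indeed, consider the first $K$ levels of a nested sequence.

- By (2.18), the first requirement fails at no more than $K/10$ levels.
- The second fails independently at each level with probability at most $(2/3)^N$. So it fails at more than $K/10$ levels with probability at most $8^{-K}$.
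- A box $Q'$ violates the third at no more than $T=\lceil\log_2^+(c_0/\zeta(Q'))\rceil$ levels. These variables are independent. Since $P\{\zeta\le t\}\le C_Nt^N$, we have $E2^{NT/2}\le2$ for small $c_0$. So their sum exceeds $K/10$ with probability at most $8^{-K}$.

It remains to sum over the $O(4^K)$ sequences.

*Summation over gaps.* Suppose that $|g(\Theta)|>0$. Choose a compact $\mathcal K\subset\Theta$ with $|g(\mathcal K)|>0$, and put $\mu(S)=|g(S\cap\mathcal K)|$. This is a finite measure without atoms.

Let $Q$ be a good box of large level $j$ that meets $\mathcal K$, with $y+3r<\max\mathcal K$. Let $x$ be the midpoint of a part of its right flank with bulge at least $c_0r^{3/2}$. Let $\theta_1$ be the last point of $\mathcal K$ not exceeding $x$, and let $V_1$ be the potential tilted by $g(\theta_1)$.

On $[y,y+3r]$ we have $|V_1-V_1(\theta_1)|\le3r^{3/2}/c_0$. By (2.9), $V_1\ge V_1(\theta_1)-o(r^{3/2})$ there. Hence $V_1(x)-V_1(\theta_1)\ge c_0r^{3/2}/2$. Thus $x$ lies in a gap $(\theta_1,\theta_2)$ of $\mathcal K$, and for this pair $h\ge c_0r^{3/2}/2$.

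We check that $h/|U|\ge cr^{1/2}$. This is clear if $|U|\le128r$. Otherwise take the box $Q'\supset Q$ of length $r'$ with $8r'<|U|\le32r'$. Then $U$ contains a flank of $Q'$, so

$$3h\ge\zeta(Q')\,r'^{3/2}\ge c_0r^{1/2}r' .$$

By (2.15), the increment $\Delta=g(\theta_2)-g(\theta_1)$ over the gap is therefore at least $c2^{-j}/j$. On the other hand, $\mu(Q)\le2^{-j}/c_0$.

Each gap is assigned in this way to at most four boxes of each level, and only at levels with $2^{-j}/j\le C\Delta$. These boxes contribute at most $C\Delta$ to $\sum\mu(Q)/j$. Since $g$ increases on $\mathcal K$, the sum of the $\Delta$ over all gaps is finite. Hence

$$\sum_{j\ge1}\frac1j\,\mathbf 1\{\text{the box of level $j$ containing $\theta$ is good}\}<\infty\qquad\text{for $\mu$-almost every }\theta .$$

But the harmonic series diverges over any set of positive lower density. The lemma is proved.

**Proof of Theorem 2.2.** The first assertion follows from Theorem 2.1 and Lemmas 2.6 and 2.7. The second follows because the local minima are countable. The theorem is proved.

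Slower step-sizes give the opposite conclusion.

**Theorem 2.3.** Let $0<b<1$. For almost every $g$ and every procedure satisfying conditions 1–3, the limit is a strict local minimum of $V$, almost surely on $\Omega_0$. In particular, its law on $\Omega_0$ is purely atomic.

We shall see that the limit is nearly minimal at every scale. The next lemma turns this into exact minimality.

**Lemma 2.8.** Let $\delta>0$. For almost every $g$, every root $\theta$ such that

$$\inf_{W_h(\theta)}V\ge V(\theta)-h\ln^{-1-\delta}(1/h)\tag{2.19}$$

for all small $h$ is a local minimum of $V$.

**Proof.** Fix a small $h_0$, and call a root *admissible* if (2.19) holds for all $h\le h_0$. Suppose that $\theta$ is admissible but not a local minimum. For small $h'$, the minimizer $x$ of $V$ on $W_{h'}(\theta)$ has $V(x)<V(\theta)$, and $x\to\theta$ as $h'\to0$. Each well $W_h(x)$ either lies in $W_{h'}(\theta)$ or equals $W_{h''}(\theta)$ for some $h''\le h$. So $x$ is admissible too. It therefore suffices to prove that admissible roots do not accumulate.

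Fix a box $Q^0$ of large level $j_0$. Let $\mathcal G$ be the set of $g$ for which (2.18) holds for all $K\ge j_0$ and all nested sequences through $Q^0$. We restrict $\mathbf W$ to functions bounded by a given constant at a fixed point far from $Q^0$. This makes it finite. We shall bound, uniformly in $K$, the integral over $\mathcal G$ of the number of boxes $Q_K\subset Q^0$ that contain an admissible root.

Let $Q_K$ contain such a root $\theta$. Let $Q_j$ be its ancestors and $M_j=M(Q_j)$. By (2.19), for $j\ge j_0$,

$$V(x)\ge V(\theta)-4(M_j+1)8^{-j}j^{-1-\delta}\qquad\text{if }|x-\theta|\le3\cdot4^{-j}.$$

Let $\psi_j$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It equals 1 on $Q_j$ and vanishes at distance $4^{-j}$ or more from $Q_j$. For a vector $\mathbf s=(s_j)_{j_0\le j<K}$ put

$$a_j=5s_jj^{-1-\delta},\qquad \Phi_{\mathbf s}=\sum_ja_j8^{-j}\psi_{j+1}.$$

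Suppose that

$$M_j+1\le s_j\le M_j+2\qquad\text{for all }j.\tag{2.20}$$

For $3\cdot4^{-j-1}<|x-\theta|\le3\cdot4^{-j}$ we then have $\Phi_{\mathbf s}(\theta)-\Phi_{\mathbf s}(x)\ge a_j8^{-j}>V(\theta)-V(x)$. So all minimizers of $V-\Phi_{\mathbf s}$ on the closure of $Q^0$ lie within $3\cdot4^{-K}$ of $Q_K$.

The set (2.20) has volume 1. Insert an integration over it and, for each fixed $\mathbf s$, change variables to $\tilde g=g-\Phi_{\mathbf s}'$. Let $\tilde M_j$ refer to $\tilde g$. By scaling,

$$|\tilde M_j-M_j|\le d_j(\mathbf s):=C\sum_ia_i2^{-|i-j|}.$$

By integration by parts, the Cameron–Martin density is at most

$$\exp\Big(C\Big|\int\Phi_{\mathbf s}''\,d\tilde g\Big|\Big)\le\exp\Big(C\sum_ja_j\tilde M_j\Big).$$

Fix $\tilde g$ and $Q_K$. Consider the set of $\mathbf s$ for which $g=\tilde g+\Phi'_{\mathbf s}$ belongs to $\mathcal G$ and satisfies (2.20). On this set, (2.18) and summation by parts give $\sum s_j^2j^{-1-\delta}\le C$. Hence $\sum d_j(\mathbf s)\le C$ and $|s_j-\tilde M_j|\le C$, and the density is bounded.

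If $\mathbf s^0$ is one member of this set, every member has $s_j\le Cs_j^0$, and so $d_j(\mathbf s)\le Cd_j(\mathbf s^0)$. The set thus lies in a product of intervals of lengths $1+Cd_j(\mathbf s^0)$. Its volume is bounded independently of $K$.

Finally, for a given $\tilde g$, at most eight boxes $Q_K$ lie within $3\cdot4^{-K}$ of all minimizers of its potential on the closure of $Q^0$. This gives the required uniform bound. Letting $K\to\infty$, we see that $Q^0$ contains finitely many admissible roots for almost every $g\in\mathcal G$. By (2.18), the lemma is proved.

**Proof of Theorem 2.3.** Define $n_j$ by $\gamma(n_j)=2^{-j}$, and let $L,\omega$ refer to $n_j$. By Lemma 2.5, for large $j$ the first capture after $n_j$ occurs by time $n_{j+1}$. Let it occur at $w_j$.

Apply Lemma 2.2 in its cage, and then Lemma 2.3(b),(d) and (2.6) with $t=n_{j+3}$. Except with negligible probability, $V(X_m)\le V(w_j)+\omega2^{-j}$ at some time $m>n_{j+2}$. At that time the process is in the cage of $w_{j+1}$, where $V\ge V(w_{j+1})$. So almost surely

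$$V(w_{j+1})\le V(w_j)+\omega2^{-j}\qquad\text{for large }j .$$

Since $w_j\to X_\infty$, summation gives $V(X_\infty)\le V(w_j)+C\omega2^{-j}$.

Given a small $h$, take the last $j$ for which the cage of $w_j$ has height at least $2h$. Then $h\asymp2^{-j}L$ and $L\asymp\ln^{1/b}(1/h)$. The well $W_h(X_\infty)$ lies in this cage, so on it

$$V\ge V(w_j)\ge V(X_\infty)-Ch\,\omega/L .$$

This is (2.19) for any $\delta<1/b-1$. By Lemmas 2.8 and 2.1(d), the limit is a strict local minimum. The theorem is proved.

**Remark 2.1.** A trajectory confined to $[-R,R]$ is not affected by changing $g$ outside this interval. The three theorems therefore hold for almost every realization of any random $g$ whose law on each bounded interval is absolutely continuous with respect to that of $\mathbf W$. An example is $g=g_0+B-\lambda$, where $g_0$ is continuously differentiable and $\lambda$ is independent of $B$ and has a density.

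## 3 LIMIT BEHAVIOR OF URN SCHEMES AND TECHNOLOGICAL DYNAMICS

We can now answer the question about the market of Section 1.

**Corollary 3.1.** Let $f=f_0+B+\lambda$ on $[0,1]$, where $f_0$ is continuously differentiable and $\lambda$ is independent of $B$ and has a density. For almost every realization of $f$ with $0<f<1$ on $[0,1]$, and for every initial composition, the urn (1.1) has the following properties.

1. With probability 1, $X_n$ converges to a fixed point $X_\infty$ of $f$, and $\sup_{m\ge n}|X_m-X_\infty|=n^{-2/3+o(1)}$.
2. The law of $X_\infty$ has no atoms and is singular with respect to Lebesgue measure.
3. With probability 1, $X_\infty$ is not a local minimum of $\int_0^x(y-f(y))\,dy$.

**Proof.** Put $g(x)=x-f(x)$ and continue it outside $[0,1]$ by independent Brownian paths. By the Cameron–Martin theorem its law is absolutely continuous with respect to $\mathbf W$. Condition 1 holds with $a=\rho=b=1$. The noise $f(X_n)-\xi_n$ is bounded and centered, which gives condition 2. Its variance $f(1-f)$ is positive and Hölder continuous, which gives condition 3. All trajectories are bounded, and the zero set of $g$ has measure zero. Theorems 2.1 and 2.2 now apply. The corollary is proved.

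Two independent markets with the same prices and the same initial state therefore almost surely end at different shares. This is in contrast with the case of finitely many roots, where they agree with positive probability. Each market nevertheless converges faster than the classical rate $n^{-1/2}$. The exponent $2/3$ is the value at $\alpha=1/2$ of the exponent $1/(1+\alpha)$ found in [11].

The outcome depends on how the market grows. Let the $n$-th purchase make up a fraction $\gamma_n<1$ of the total volume after that purchase. The share then follows (1.2) with step-sizes $\gamma_n$. If these satisfy (1.3) with $b=1$, the limit law remains continuous, however small $\rho$ is. If $b<1$, Theorem 2.3 shows that the market settles at one of countably many stable shares.

## 4 CONCLUSIONS

For a typical Brownian regression function and the step-sizes (1.3), the description of the process as selecting a stable state and then converging to it is correct exactly when $b<1$. With power step-sizes, and hence for the ordinary urn, every individual state has probability zero of being the limit. This failure occurs for a continuously differentiable potential, in dimension one, and for every noise satisfying conditions 2 and 3.

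The results concern one dimension and the Brownian degree of roughness. We have not treated other Hölder exponents or step-sizes outside the family (1.3). Nor have we identified a limit law for the normalized deviation $X_n-X_\infty$.
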